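# On the error of quadratic models when the interpolation points are contracted

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a function of $n$ variables have bounded and continuous third derivatives, and let it be interpolated at points that determine a unique quadratic model. Powell (2000) bounds the error of the model in terms of the Lagrange functions. We prove this bound, with the same hypotheses and constant, without using a Taylor polynomial or a remainder formula. The interpolation points are contracted towards the point where the error is measured. The error then becomes a function of one variable with a triple zero, and the bound is obtained by integrating its third derivative. The earlier proof is already short, so the saving is modest. We also show that the constant cannot be reduced, and we derive Powell's other theorem, on the updating of Lagrange functions, by a single substitution.

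## 1. Introduction

Let $F(x)$, $x\in\mathcal R^n$, be an objective function, and let $Q$ be a quadratic model of $F$ that satisfies
$$Q(x_j)=F(x_j),\qquad j=1,2,\ldots,m, \tag{1.1}$$
where $m=\frac12(n+1)(n+2)$, and where "quadratic" means of degree at most two. We call the points $x_j$ *poised* if these equations have exactly one quadratic solution. In that case there are unique quadratics $\ell_j$, the Lagrange functions, with $\ell_j(x_i)=\delta_{ij}$. Every quadratic $p$ then satisfies
$$p(x)=\sum_{j=1}^m \ell_j(x)\,p(x_j),\qquad x\in\mathcal R^n, \tag{1.2}$$
because the two sides are quadratics that agree at all the interpolation points.

Our subject is the main result of Powell (2000), which is his Theorem 2. For poised points, and for $F$ with bounded and continuous third derivatives, it gives
$$|Q(x)-F(x)|\le \tfrac16 M\sum_{j=1}^m|\ell_j(x)|\,\|x-x_j\|^3,\qquad x\in\mathcal R^n, \tag{1.3}$$
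where the norm is Euclidean and $M$ bounds the third derivatives of $F$ along unit directions. Powell uses this inequality to decide when a model is good enough for a trust region radius to be reduced.

Section 2 contains our proof and compares it with the usual one. Section 3 shows that the constant is optimal and treats sparse models. Section 4 gives a shorter proof of Powell's Theorem 1, on updating. The proof of (1.3) does not depend on either of the last two sections.

Results of this kind have a long history. As Powell notes, the one variable case goes back to Kowalewski's exact remainder (Davis, 1975). Multivariate versions are the multipoint Taylor formulae of Ciarlet and Wagschal (1971) and Ciarlet and Raviart (1972), which Waldron (1998) puts in an abstract setting. The proofs that I know all compare $F$ with a Taylor polynomial and estimate the remainder at each interpolation point. Cao, Wen and Yuan (2022) take the same route for linear models, with an arbitrary centre of expansion. They use the first two of the standard identities (2.3) below.

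The device of shrinking a formula to a point is also old. I have borrowed it from the textbook derivation of the error of Simpson's rule, where the error is differentiated with respect to the length of the interval. A similar contraction occurs in the work of Dragomir (1992) on Hadamard's inequalities, and scaled formulae in several variables are studied by Davydov and Schaback (2016). The contribution of this note is the use of the device to prove (1.3), which I have not seen elsewhere.

## 2. The error bound

Let $F$ have bounded and continuous third derivatives on $\mathcal R^n$. Let $M$ be the least number such that the third derivative of $\alpha\mapsto F(y+\alpha d)$ has modulus at most $M$ for all $y\in\mathcal R^n$ and all unit vectors $d$. Every vector $h$ is $\|h\|$ times a unit vector, so this condition can be written as
$$\Big|\frac{d^3}{dt^3}F(y+th)\Big|\le M\|h\|^3,\qquad y,h\in\mathcal R^n,\quad t\in\mathcal R. \tag{2.1}$$

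**Theorem 1** (Powell's Theorem 2)**:** Let $F$ and $M$ be as above, let $x_1,x_2,\ldots,x_m$ be poised, and let $Q$ be the quadratic defined by (1.1). Then inequality (1.3) holds for every $x\in\mathcal R^n$.

**Proof:** We fix $x$, put $h_j=x_j-x$, and consider
$$E(t)=\sum_{j=1}^m\ell_j(x)\,F(x+th_j)-F(x),\qquad t\in\mathcal R. \tag{2.2}$$
Equation (1.2) with $p=Q$ gives $E(1)=Q(x)-F(x)$. The same equation, when $p(z)$ is $1$ or an element of $z-x$ or of $(z-x)(z-x)^T$, gives
$$\sum_j\ell_j(x)=1,\qquad \sum_j\ell_j(x)\,h_j=0,\qquad \sum_j\ell_j(x)\,h_jh_j^T=0. \tag{2.3}$$
These three identities imply, respectively,
$$E(0)=0,\qquad E'(0)=\sum_j\ell_j(x)\,h_j^T\nabla F(x)=0,\qquad E''(0)=\sum_j\ell_j(x)\,h_j^T\nabla^2F(x)\,h_j=0. \tag{2.4}$$
By (2.1) we have $|E'''(t)|\le K$, where $K=M\sum_j|\ell_j(x)|\,\|h_j\|^3$. Integrating three times from zero, we obtain $|E''(t)|\le Kt$, $|E'(t)|\le\frac12Kt^2$ and $|E(t)|\le\frac16Kt^3$ for $t\ge0$. The case $t=1$ is (1.3). □

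The function $E$ has a natural meaning. For $t\neq0$, the contracted points $x+th_j$ have the Lagrange functions $z\mapsto\ell_j(x+(z-x)/t)$, whose values at $z=x$ do not depend on $t$. Thus $E(t)$ is the error at $x$ of the model that interpolates $F$ at the contracted points.

For comparison, the shortest form of the usual argument that I know is as follows. One constructs the quadratic Taylor polynomial $T$ of $F$ at $x$, and deduces from (1.2) that
$$Q(x)-F(x)=\sum_{j=1}^m\ell_j(x)\,[F(x_j)-T(x_j)]. \tag{2.5}$$
One then bounds each bracket by Taylor's theorem on the segment from $x$ to $x_j$. The two proofs are related, since $E(t)=\sum_j\ell_j(x)\,(F-T)(x+th_j)$, and the older one is equally brief on the page if Taylor's theorem is quoted.

The difference appears when both are written out in full. Each needs equation (1.2), the chain rule on segments, and the estimate of a function with a triple zero by its third derivative. The usual proof must first create the triple zeros. It does so by constructing $T$ and subtracting it, and it must check that the subtraction changes neither the third derivatives nor the interpolation error. It then estimates $m$ remainders. In the proof above, the weights $\ell_j(x)$ supply the triple zero themselves. Hence the construction and both checks disappear, $F$ is never modified, and only one function is integrated.

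## 3. Sharpness and sparsity

Theorem 1 contains Taylor's inequality as a limiting case, which suggests that little more can be removed from its proof. To see this, let $F$ and $M$ be as in Section 2, let $\|d\|=1$ and $0<\varepsilon<\alpha$, and write $\phi(s)=F(x+sd)$. We choose
$$x_1=x-\varepsilon d,\qquad x_2=x+\varepsilon d,\qquad x_3=x+\alpha d.$$
The evaluations at these points are linearly independent functionals on the quadratics, and the evaluations at all points span the dual space. Therefore the three points can be extended to a poised set.

For $j\ge4$, the function $\ell_j$ has three zeros on the line $\{x+sd:s\in\mathcal R\}$, so it vanishes on that line. The first three Lagrange functions restrict to the univariate ones, which gives
$$\ell_1(x)=\frac{\alpha}{2(\alpha+\varepsilon)},\qquad \ell_2(x)=\frac{\alpha}{2(\alpha-\varepsilon)},\qquad \ell_3(x)=\frac{-\varepsilon^2}{\alpha^2-\varepsilon^2}. \tag{3.1}$$
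After multiplication by $(\alpha^2-\varepsilon^2)/\varepsilon^2$, inequality (1.3) becomes
$$\Big|\phi(0)+\alpha\,\frac{\phi(\varepsilon)-\phi(-\varepsilon)}{2\varepsilon}+\frac{\alpha^2}{2}\,\frac{\phi(\varepsilon)-2\phi(0)+\phi(-\varepsilon)}{\varepsilon^2}-\phi(\alpha)\Big|\le\tfrac16M(\alpha^3+\alpha^2\varepsilon). \tag{3.2}$$
The limit as $\varepsilon\to0$ is Taylor's inequality $|T(x+\alpha d)-F(x+\alpha d)|\le\frac16M\alpha^3$.

Moreover, for $F(z)=[d^T(z-x)]^3$ we have $M=6$, and the ratio of the left side of (3.2) to the right side is $1-\varepsilon/\alpha$. Hence, for each $n$, no constant smaller than $\frac16$ makes (1.3) true for all poised sets and all admissible $F$.

Powell also observes that his bound holds for sparse models, and our proof covers this case too. Let $\mathcal S$ be a symmetric set of off-diagonal index pairs at which the elements of $\nabla^2F$ vanish identically. Let $Q$ and the $\ell_j$ be confined to the space of quadratics whose second derivatives are zero at these positions. We now take $m$ to be the dimension of that space, and we assume that the points determine a unique interpolant from it.

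Equation (1.2) holds for every $p$ in the smaller space. Therefore (2.3) remains true, except possibly for the elements of the last sum whose indices are in $\mathcal S$. In the formula for $E''(0)$, those elements are multiplied by zero elements of $\nabla^2F(x)$. Thus (2.4) still holds, and the rest of the proof is unchanged.

## 4. The updating of Lagrange functions

Powell's other theorem concerns functions that may fail to satisfy the Lagrange conditions. Accordingly, we now let $\ell_1,\ldots,\ell_m$ be any basis of the quadratics. The point $x_j$ is replaced by a point $\hat x$ with $\ell_j(\hat x)\ne0$, and the new functions are
$$\hat\ell_j=\ell_j/\ell_j(\hat x),\qquad \hat\ell_i=\ell_i-\ell_i(\hat x)\,\hat\ell_j,\quad i\neq j. \tag{4.1}$$
Let the components of the column vector $b(x)$ be a fixed basis of the quadratics. We define $m\times m$ matrices $H$ and $\hat H$ by $\ell_i(x)=(Hb(x))_i$ and $\hat\ell_i(x)=(\hat Hb(x))_i$. Further, we let $B^T$ have the columns $b(x_i)$, $i=1,2,\ldots,m$, and we obtain $\hat B^T$ from it by overwriting the $j$-th column with $b(\hat x)$.

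**Theorem 2** (Powell's Theorem 1)**:** Under these assumptions $\hat H$ is nonsingular, the $j$-th column of $\hat B^T-\hat H^{-1}$ is zero, and its other columns are those of $B^T-H^{-1}$.

**Proof:** Let $c_i$ be the $i$-th column of $H^{-1}$, so that $b(x)=\sum_i\ell_i(x)\,c_i$ for all $x$. By (4.1), we may substitute $\ell_j=\ell_j(\hat x)\,\hat\ell_j$ and $\ell_i=\hat\ell_i+\ell_i(\hat x)\,\hat\ell_j$, $i\ne j$. The coefficient of $\hat\ell_j$ is then $\sum_i\ell_i(\hat x)\,c_i=b(\hat x)$, so
$$b(x)=\sum_{i\ne j}\hat\ell_i(x)\,c_i+\hat\ell_j(x)\,b(\hat x),\qquad x\in\mathcal R^n. \tag{4.2}$$
Because the components of $b$ are linearly independent, this identity says that $\hat H^{-1}$ exists and is $H^{-1}$ with its $j$-th column overwritten by $b(\hat x)$. The same change turns $B^T$ into $\hat B^T$, and the theorem follows by subtraction. □

This substitution is the classical exchange of one basis vector, familiar from the Steinitz lemma and the simplex method. It replaces both the inversion of a rank one correction and the separate treatment of the $j$-th column in Powell's proof.

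## References

L. Cao, Z. Wen and Y. Yuan (2022), "Some sharp error bounds for multivariate linear interpolation and extrapolation", arXiv:2209.12606.

P.G. Ciarlet and P.A. Raviart (1972), "General Lagrange and Hermite interpolation in $\mathcal R^n$ with applications to finite element methods", *Arch. Rational Mech. Anal.*, Vol. 46, pp. 177–199.

P.G. Ciarlet and C. Wagschal (1971), "Multipoint Taylor formulas and applications to the finite element method", *Numer. Math.*, Vol. 17, pp. 84–100.

P.J. Davis (1975), *Interpolation and Approximation*, Dover Publications (New York).

O. Davydov and R. Schaback (2016), "Optimal stencils in Sobolev spaces", arXiv:1611.04750.

S.S. Dragomir (1992), "Two mappings in connection to Hadamard's inequalities", *J. Math. Anal. Appl.*, Vol. 167, pp. 49–56.

M.J.D. Powell (2000), "On the Lagrange functions of quadratic models that are defined by interpolation", Report DAMTP 2000/NA10, University of Cambridge.

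S. Waldron (1998), "Multipoint Taylor formulae", *Numer. Math.*, Vol. 80, pp. 461–494.
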